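# Attitude Estimation Using GPS and IMU Measurements with Projectively Linear Error Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two classical GPS-aided attitude observers on $SO(3)\times\mathbb R^3$ differ by one term in the velocity correction, and both come with gain conditions that depend on the motion. We ask whether some choice of this term removes these conditions. Neither classical choice does: for any gains, some smooth periodic acceleration prevents convergence from an open set of initial errors. We give a third choice for which, with an unbiased gyro, the error dynamics are exactly linear in homogeneous coordinates. For all positive gains and every bounded, persistently exciting acceleration, the errors then converge exponentially from almost every initial condition. No auxiliary state or jerk bound is needed, and the excitation condition is necessary for uniform convergence. With a slowly adapted gyro-bias estimate, almost global exponential convergence is retained when the bias and angular rate are small. Under a uniform non-collinearity condition, it is retained for any given bounds on them at fixed high gains.

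## I. Introduction

Small autonomous vehicles usually obtain their attitude from an inertial measurement unit (IMU) made of a gyroscope, an accelerometer and a magnetometer. Complementary filters [2] treat the accelerometer reading as a measurement of gravity, which is inaccurate during manoeuvres. A standard remedy is to integrate this reading with the estimated attitude and compare the result with the GPS velocity.

A locally convergent observer of this kind was given in [3]. Hua [4] and Roberts and Tayebi [5] obtained semi-global exponential stability on $SO(3)\times\mathbb R^3$ for an unbiased gyro. Berkane and Tayebi [1] added bias estimation to the observer of [5], again semi-globally, and proposed a hybrid version. Related high-gain designs appear in [6], [7]. The closest result to ours is that of van Goor, Hamel and Mahony [8] (see also [9]). They obtain almost global asymptotic stability for all positive gains by adding three auxiliary states. They assume an unbiased gyro, a bounded velocity, and a uniformly continuous, persistently exciting acceleration. Bias estimation with almost global convergence is described as open for aided inertial navigation in [10].

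Section IV of [1] points out that the observers of [4] and [5] differ by a single term, and that this term changes the structure of the closed loop. This suggests asking what the best choice of the term is. In particular, can it make gain conditions unnecessary without enlarging the state?

We show that the two known choices cannot (Theorem 1), and that a third one does (Theorem 2). Its main ingredient is to multiply the accelerometer reading in the velocity equation by $1+\kappa\|v-\hat v\|^2$. The bias-free closed loop then becomes the projectivization of a linear system, which lets us determine the domain of attraction exactly. We then use this structure to estimate the gyro bias almost globally (Theorem 3). That last result does need gain conditions, but they do not depend on the initial error.

Writing measurements as linear equations in a quaternion or dual quaternion is a known device in Kalman filtering [11], [12], and the bias-free complementary filter was solved explicitly in [13]. The new point here is a constant-gain linear flow that never differentiates the GPS velocity and that closes on the six-dimensional space of attitudes and velocities.

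## II. Background and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $[u]_\times$ for the matrix of $u\times\cdot$, and $\mathcal R_a(\theta,n)$ for the rotation by $\theta$ about $n\in\mathbb S^2$. For $R\in SO(3)$, let $|R|_I^2=\frac14\mathrm{tr}(I-R)$.

A quaternion $q\in\mathbb H\cong\mathbb R^4$ has scalar part $q_0$, vector part $q_v$ and conjugate $\bar q$. Vectors are identified with quaternions having zero scalar part, so that $uu'=-u^\top u'+u\times u'$. Left or right multiplication by a vector is skew-symmetric for the inner product $\langle\cdot,\cdot\rangle$ of $\mathbb R^4$. Each $q\ne0$ defines a rotation $\mathcal R(q)u=quq^{-1}$, and

$$\tfrac{d}{dt}\mathcal R(q)=[2(\dot qq^{-1})_v]_\times\mathcal R(q),\qquad |\mathcal R(q)|_I=\|q_v\|/\|q\|. \tag{1}$$

Given the unit vector $r_m$ introduced below, let $\Pi$ be the orthogonal projection of $\mathbb H$ onto the plane of vectors perpendicular to $r_m$. Checking on a basis gives

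$$2\Pi q=q+r_mqr_m. \tag{2}$$

The *Study quadric* [14] is the compact six-dimensional manifold $\mathcal Q$ of nonzero pairs $(q,y)\in\mathbb H^2$ with $\langle q,y\rangle=0$, taken up to a nonzero real factor. The map $(q,y)\mapsto(\mathcal R(q),yq^{-1})$ identifies its dense open subset $\{q\neq0\}$ with $SO(3)\times\mathbb R^3$. The remaining *points at infinity* form a three-dimensional submanifold.

## III. Problem Formulation

Consider the rigid body

$$\dot v=ge_3+Rb_a,\qquad \dot R=R[\omega]_\times ,$$

with attitude $R$, inertial velocity $v$ and unknown apparent acceleration $r_a=Rb_a$. The measurements are $v$, $b_a$, $b_m=R^\top r_m$ and $\omega_y=\omega+b_\omega$. Here $r_m$ is the known magnetic field, normalized to unit length, and $b_\omega$ is a constant bias. The signals $r_a$ and $\omega$ are measurable and locally bounded.

With $\tilde v=v-\hat v$, we study the observers

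$$\begin{aligned}
\dot{\hat v}&=ge_3+\hat Rb_a+k\tilde v+\chi,\\
\dot{\hat R}&=\hat R[\omega_y-\hat b_\omega+\sigma]_\times,\\
\sigma&=2\mu\,b_m\times\hat R^\top r_m+2\kappa\,b_a\times\hat R^\top\tilde v,
\end{aligned}\tag{3}$$

where $k,\kappa>0$, $\mu\ge0$, and $\chi$ is to be designed. Taking $\mu=0$ discards the magnetometer. The *bias-free case* is $b_\omega=\hat b_\omega=0$.

Let $E=\hat RR^\top$, $\tilde b=b_\omega-\hat b_\omega$ and $\beta=R\tilde b$. The errors satisfy

$$\begin{aligned}
\dot E&=[2\mu\,Er_m\times r_m+2\kappa\,Er_a\times\tilde v+E\beta]_\times E,\\
\dot{\tilde v}&=r_a-Er_a-k\tilde v-\chi .
\end{aligned}\tag{4}$$

**Assumption 1.** There is $c_a$ such that $\|r_a(t)\|\le c_a$ for all $t\geq0$.

**Assumption 2 (Excitation).** There are $T,\alpha>0$ such that

$$\max_{0\le h\le T}\Big\|n\times\int_t^{t+h}r_a(s)\,ds\Big\|\ge\alpha\qquad\text{for all }t\ge0 .$$

This is required for $n=r_m$ if $\mu>0$, and for every $n\in\mathbb S^2$ if $\mu=0$.

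**Assumption 3 (Section VI only).** There are $c_\omega,c_b>0$ such that $\|\omega(t)\|\le c_\omega$ and $\|b_\omega\|\le c_b$.

For $\mu>0$, Assumption 2 follows from the stronger condition that, for some $c,h_0>0$,

$$\Big\|r_m\times\frac1h\int_t^{t+h}r_a(s)\,ds\Big\|\ge c\qquad\text{for all }t\ge0,\ 0<h\le h_0. \tag{5}$$

The assumptions of [1] bound $\|r_m\times r_a\|$ from below and $\|\dot r_a\|$ from above, so they imply (5). Condition (5) also holds, with no regularity at all, if $r_a$ stays in a compact convex set disjoint from the line $\mathbb Rr_m$.

## IV. Discussion of Previous Works

After renaming gains, the observers of [4] and [5], as presented in [1], are the bias-free observers (3) with

$$\chi_{\rm H}=0\qquad\text{and}\qquad\chi_{\rm RT}=k^{-1}\hat R(\sigma\times b_a),$$

respectively. In their stability theorems, the gains are chosen after the bounds on the motion. It is remarked in [1] that gain conditions of this kind look conservative in simulation. Nevertheless, they cannot be dropped.

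**Theorem 1.** *Consider the bias-free observer (3) with $\chi=\chi_{\rm H}$ or $\chi=\chi_{\rm RT}$, and any $k,\kappa,\mu>0$. There is a smooth periodic $r_a$ with $r_m\times r_a(t)\ne0$ for all $t$, and a nonempty open set of initial errors from which $E(t)$ does not converge to $I$.*

Such an $r_a$ satisfies Assumptions 1–2 and the corresponding assumptions of [1]. The motions we construct are violent, and we do not claim that their velocity is bounded.

*Proof.* We regard $r_a$ as a control input of (4).

*Step 1: reduction to a circle map.* Let $\Gamma$ be the circle of errors $(\mathcal R_a(\theta,r_m),0)$. For $E=\mathcal R(q)$ with $q\ne\Pi q$, define the *heading* and the *offset* of $(E,\tilde v)$ as

$$\theta=2\arg(q_0+i\,r_m^\top q_v),\qquad \frac{\|\Pi q\|}{\|q-\Pi q\|}+\|\tilde v\|.$$

When $r_a=0$, (1) and (2) show that both closed loops are represented by $\dot q=-2\mu\Pi q$, $\dot{\tilde v}=-k\tilde v$. The heading is then constant and the offset decays exponentially.

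Call a map on a compact set of errors *attainable* if it is a uniform limit of end-point maps of piecewise constant inputs. Compositions and uniform limits of attainable maps are attainable. By the previous paragraph, so is the heading-preserving retraction onto $\Gamma$, on compact subsets of its domain.

It suffices to find a closed arc $J\subset\Gamma$ avoiding $\theta=0$ and an attainable map of $J$ into its relative interior. Indeed, some input then sends $J$ to errors with heading interior to $J$. For small $\delta$, it does the same to the compact set $K$ of errors with heading in $J$ and offset at most $\delta$. After appending a long interval with $r_a=0$, the input maps $K$ into its interior.

This property persists under bounded perturbations of the input that are small in $L^1$. The complement of $\mathbb Rr_m$ is open, dense and connected, so the perturbed input can be chosen to avoid this line and to extend smoothly and periodically. Solutions starting in $K$ then lie in $K$ after every period, and $E$ does not converge to $I$.

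*Step 2: the case $\chi_{\rm H}$.* Apply $r_a=\rho n$ for a time $p/\rho$ and let $\rho\to\infty$. The terms in $k$ and $\mu$ disappear, so the time-$p$ flow of the remaining vector field $X_n$ is attainable. Note that $X_{-n}=-X_n$.

For $n\perp r_m$, this flow preserves the set where $E=\mathcal R_a(\theta,r_m)$ and $\tilde v\perp r_m$. Identifying $r_m^\perp$ with $\mathbb C$, it is given there by

$$X_n:\qquad\dot\theta=2\kappa\,\mathrm{Im}(\bar ne^{-i\theta}\tilde v),\qquad\dot{\tilde v}=(1-e^{i\theta})n .$$

On $\Gamma$, the Lie bracket is $[X_1,X_i]=4\kappa(1-\cos\theta)\,\partial_\theta$. The flow of a bracket is a locally uniform limit of products of commutators of the two flows. Hence this flow is attainable on $\Gamma$ in both time directions. It can carry any nonzero heading to any other.

Next, follow $X_1$ from $(\theta,0)$ for a time $\pi/\sqrt{2\kappa}$, and let $f(\theta)\in\mathbb R$ be the final angle. We have $f(0)=0$ and $f(\pi)=\pi$. The linearization at zero is $\ddot\theta=-2\kappa\theta$ with $\dot\theta(0)=0$, so $f'(0)=-1$. Therefore $f$ has a negative minimum over $[0,\pi]$ at an interior point $\theta_*$, where $f'(\theta_*)=0$.

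Along the solution from $\theta_*$, we have $\mathrm{Re}\,\tilde v>0$ at positive times. At $\theta=-\pi/2$ this gives $\dot\theta=2\kappa\,\mathrm{Re}\,\tilde v>0$. Thus $-\pi/2<f(\theta_*)<0$.

Compose this flow with the retraction, and then with the bracket flow that carries $f(\theta_*)$ back to $\theta_*$ modulo $2\pi$. The result is a smooth attainable map of $\Gamma$ that fixes $\theta_*$ with zero derivative. A short arc centred at $\theta_*$ serves as $J$.

*Step 3: the case $\chi_{\rm RT}$.* Let $u=E^\top\tilde v$ and $r_a=\rho n$ with $n\in\mathbb S^2$. Write $u_\perp$ for the component of $u$ perpendicular to $n$, and put $c_n=1-n^\top En$. Then

$$\begin{aligned}
\dot E&=E[\Omega]_\times,\qquad\Omega=2\mu\,r_m\times E^\top r_m+2\kappa\rho\,n\times u,\\
\dot u&=\rho(E^\top n-n)-ku-\Omega\times u-\tfrac{2\kappa}{k}\rho^2u_\perp-\tfrac{2\mu}{k}\rho\,(r_m\times E^\top r_m)\times n .
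\end{aligned}$$

Apply this input for a time $\tau$, where $\rho\to\infty$, $\rho\tau\to p\ge0$ and $\rho^2\tau\to\infty$. Since $\frac d{dt}\|u\|\le O(\rho)$, the vector $u$ stays bounded. Hence $\dot u_\perp=-\frac{2\kappa}k\rho^2u_\perp+O(\rho)$, which gives

$$\|u_\perp(t)\|=O(e^{-2\kappa\rho^2t/k}+\rho^{-1}),\qquad\int_0^\tau\|\Omega\|\,dt\to0 .$$

Also $n^\top\dot u=-\rho c_n+O(1+\|\Omega\|)$. So the *pulse*

$$(E,u)\mapsto\big(E,(n^\top u-pc_n)n\big)$$

is attainable on compact sets. Two pulses with $p=0$ in orthogonal directions erase $u$ without changing $E$.

Now fix $\eta>0$ and a unit vector $n'\perp n$. Starting from $(E,0)$, apply a pulse along $n$ with $p=\eta\rho/k$, and then the input $r_a=\rho n'$ for a time $\tau'/\rho^2$. During the second phase, $w=En'+k\tilde v/\rho$ starts at $E(n'-\eta c_nn)$ and

$$\dot w=k(n'-w),\qquad\dot E=\big[\tfrac{2\kappa}{k}\rho^2En'\times w+O(1)\big]_\times E .$$

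Let $\rho\to\infty$ and then $\tau'\to\infty$. In the limit $w$ is constant, and $E$ turns about a fixed axis until $En'$ points along $w$. After erasing $u$, we conclude that the *kick*

$$(E,0)\mapsto\big(E\,\mathcal R_a(\arctan(\eta c_n),\,n\times n'),\,0\big)$$

is attainable. Its axis can be any unit vector perpendicular to $n$.

Let $(n_1,n_2,r_m)$ be a positively oriented orthonormal basis. Start on $\Gamma$ at heading $\theta$, and put $c=1-\cos\theta$. Apply a kick with $n=n_1$ and axis $n_2$, and then one with $n=n_2$ and axis $n_1$. Both have angle $\varphi=\arctan(\eta c)$. Since $n_2n_1=-r_m$, the heading becomes

$$\theta-2\arctan\big(\tan^2(\varphi/2)\big)=\theta-\tfrac12\eta^2c^2+O(\eta^4).$$

Retract onto $\Gamma$, and apply a kick with $n=n_1$, axis $r_m$ and parameter $\eta^2/2$. The composite map is

$$\theta\mapsto\theta+\tfrac12\eta^2(1-\cos\theta)\cos\theta+O(\eta^4).$$

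For small $\eta$, it sends $J=[\pi/3,2\pi/3]$ into its interior. ∎

## V. A Velocity-Aided Attitude Observer With Linear Error Dynamics

We propose the observer (3) with

$$\boxed{\ \chi=\kappa\|\tilde v\|^2\,\hat Rb_a+2\mu\,(r_m^\top\tilde v)\,\hat Rb_m\ }\tag{6}$$

Near zero error, it agrees to first order with Hua's observer, apart from extra damping of $\tilde v$ along $r_m$.

Put $a=\sqrt\kappa\,r_a$, and represent the error by a point $x=(q,y)$ of $\mathcal Q$ through

$$E=\mathcal R(q),\qquad y=\sqrt\kappa\,\tilde vq .$$

**Lemma 1.** *The linear system*

$$\begin{aligned}
\dot q&=-ya-2\mu\Pi q+\tfrac12q\beta,\\
\dot y&=aq-qa-ky-2\mu(I-\Pi)y+\tfrac12y\beta
\end{aligned}\tag{7}$$

*satisfies, on all of $\mathbb H^2$,*

$$\tfrac d{dt}\langle q,y\rangle=-(k+2\mu)\langle q,y\rangle. \tag{8}$$

*It therefore induces a flow on $\mathcal Q$. On $SO(3)\times\mathbb R^3$, this flow is the closed loop (4), (6).*

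*Proof.* In $\frac d{dt}\langle q,y\rangle$, the terms containing $a$ or $\beta$ vanish or cancel by skew-symmetry. The remaining terms give (8), because $\Pi$ is symmetric.

Suppose $q\neq0$, and write $\hat a=Er_a$ and $\hat m=Er_m$. By (2),

$$\dot qq^{-1}=-\kappa\tilde v\hat a-\mu(1+r_m\hat m)+\tfrac12E\beta .$$

Taking the vector part and using (1) gives the first line of (4). Similarly,

$$\kappa^{-1/2}\dot yq^{-1}=r_a-\hat a-k\tilde v-\mu(\tilde v-r_m\tilde v\hat m)+\tfrac12\tilde v(E\beta).$$

Differentiating $\tilde v=\kappa^{-1/2}yq^{-1}$, we obtain

$$\dot{\tilde v}=\kappa^{-1/2}\dot yq^{-1}-\tilde v\dot qq^{-1}=r_a-\hat a-k\tilde v+\kappa\tilde v^2\hat a+\mu(r_m\tilde v+\tilde vr_m)\hat m .$$

Since $\tilde v^2=-\|\tilde v\|^2$ and $r_m\tilde v+\tilde vr_m=-2r_m^\top\tilde v$, the last two terms equal $-\chi$. ∎

The quadratic term has a price: $\hat v$ escapes in finite time if $q$ passes through zero, and it is large if $q$ nearly does. The escaping initial errors lie in a locally Lipschitz image of $[0,\infty)\times\{\text{points at infinity}\}$. They form a set of dimension at most four, which has measure zero.

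Unbounded states are avoided by running the observer itself in homogeneous coordinates. Let $Q$ be a unit quaternion with $R=\mathcal R(Q)$ and $\dot Q=\frac12Q\omega$. Put $\hat Q=qQ$, $W=\kappa^{-1/2}yQ$, $P=v\hat Q-W$ and $\hat\omega=\omega_y-\hat b_\omega$. Then (7) becomes

$$\begin{aligned}
\dot{\hat Q}&=\tfrac12\hat Q\hat\omega-\kappa Wb_a-\mu(\hat Q+r_m\hat Qb_m),\qquad W=v\hat Q-P,\\
\dot P&=ge_3\hat Q+\hat Qb_a+v\dot{\hat Q}-\tfrac12W\hat\omega+kW+\mu(W-r_mWb_m).
\end{aligned}\tag{9}$$

This system uses only measured signals. It is linear in $(\hat Q,P)$, so its state can be normalized at will. The estimates are $\hat R=\mathcal R(\hat Q)$ and $\hat v=P\hat Q^{-1}$.

Write $x=(q_0,z)$ with $z=(q_v,y)\in\mathbb R^7$, and measure the error by

$$d(x)=\frac{\|z\|}{\|x\|}=\left(\frac{|E|_I^2+\kappa\|\tilde v\|^2}{1+\kappa\|\tilde v\|^2}\right)^{1/2}.$$

**Theorem 2.** *Consider the bias-free observer (3), (6), extended to $\mathcal Q$, with any $k,\kappa>0$ and $\mu\ge0$. Let Assumption 1 hold.*

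*(a) Under Assumption 2, the equilibrium $(E,\tilde v)=(I,0)$ is uniformly exponentially stable. Moreover, there are $C,\lambda>0$ and a linear form $\ell$ on $\mathbb H^2$, with $\ell(1,0)=1$, such that for all $t\ge0$,*

$$\begin{aligned}
d(x(t))&\le\frac{C\|x(0)\|}{|\ell(x(0))|}\,e^{-\lambda t}\,d(x(0))&&\text{if }\ell(x(0))\ne0,\\
d(x(t))&\ge1/C&&\text{if }\ell(x(0))=0 .
\end{aligned}$$

*The domain of attraction in $\mathcal Q$ is thus exactly the complement of a hyperplane section, and this section has measure zero.*

*(b) If Assumption 2 fails, the equilibrium is not uniformly attractive, even locally.*

*Proof.* Below, $C$ denotes constants depending only on the gains and, where they apply, on $c_a,T,\alpha$. With $\beta=0$, system (7) reads

$$\begin{aligned}
\dot q_0&=a^\top y_v,&\dot q_v&=a\times y_v-2\mu\Pi q_v-y_0a,\\
\dot y_0&=-(k+2\mu)y_0,\quad&\dot y_v&=2a\times q_v-(kI+2\mu r_mr_m^\top)y_v .
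\end{aligned}\tag{10}$$

It has the triangular form $\dot q_0=c(t)^\top z$, $\dot z=A(t)z$, with bounded coefficients.

We first show that $\dot z=A(t)z$ is uniformly exponentially stable. Since $y_0$ decays exponentially and enters through a bounded coefficient, it suffices to treat $y_0=0$. The function $V=2\|q_v\|^2+\|y_v\|^2$ then satisfies

$$\dot V=-8\mu\|\Pi q_v\|^2-2k\|y_v\|^2-4\mu(r_m^\top y_v)^2. \tag{11}$$

Fix $t$, normalize $V(t)=1$, and put $\Delta=(1-V(t+T))^{1/2}\le1$. By (11) and the Cauchy–Schwarz inequality,

$$\int_t^{t+T}\big(\|y_v\|+\mu\|\Pi q_v\|\big)\,ds\le C\Delta .$$

Hence $\|q_v(s)-q_v(t)\|\le C\Delta$ on $[t,t+T]$, and $\mu\|\Pi q_v(t)\|\le C\Delta$. Integrating the equation for $y_v$ shows that $y_v(s)$ is within $C\Delta$ of

$$\phi(s)=y_v(t)+2\Big(\int_t^sa\Big)\times q_v(t).$$

So $\int_t^{t+T}\|\phi\|\le C\Delta$. As $\phi$ is $C$-Lipschitz, $\max\|\phi\|\le C\sqrt\Delta$ on this interval. Therefore $\|y_v(t)\|$ and $\max_s\|q_v(t)\times\int_t^sa\|$ are both at most $C\sqrt\Delta$.

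Assumption 2, together with the bound on $\Pi q_v(t)$ when $\mu>0$, now gives $\|q_v(t)\|\le C\sqrt\Delta$. Thus $1=V(t)\le C\Delta$, and $V$ loses a fixed fraction of its value on every interval of length $T$. Consequently, the transition matrix of $A$ satisfies $\|\Phi(s,t)\|\le Ce^{-\lambda(s-t)}$ for $s\geq t$.

Define

$$l(t)=\int_t^\infty\Phi(s,t)^\top c(s)\,ds,\qquad\ell_t(x)=q_0+l(t)^\top z. \tag{12}$$

Then $\|l(t)\|\le C$, and $\ell_t(x(t))$ is constant along solutions. Take $\ell=\ell_0$. The first estimate in (a) follows from

$$\|x(t)\|\ge|\ell(x(0))|/C,\qquad\|z(t)\|\le Ce^{-\lambda t}\|z(0)\| .$$

The same estimate holds from any initial time $t_0$, with $\ell_{t_0}$ in place of $\ell$. Since $|\ell_{t_0}(x)|\ge\|x\|/2$ on a fixed neighbourhood of the equilibrium, stability is uniform.

If $\ell(x(0))=0$, then $|q_0|\le C\|z\|$ at all times, which is the second estimate. Finally, $\ell$ is analytic and not identically zero on the double cover of $\mathcal Q$. This cover is the connected manifold $\{\|q+y\|=\|q-y\|=1\}$, so the zero set of $\ell$ has measure zero.

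To prove (b), let $\tau\ge1$. There are $t\geq0$ and $n\in\mathbb S^2$ with $\mu\Pi n=0$ and $\|n\times\int_t^sa\|\le\tau^{-3}$ for $s\in[t,t+\tau]$. Consider the solution of (10) with $x(t)=(n,0)$. The pair

$$\Big(q_v-n,\ \ y_v-2\Big(\int_t^sa\Big)\times n\Big)$$

starts at zero and solves the $(q_v,y_v)$ equations with a forcing of size $O(\tau^{-3})$. By (11), it remains $O(\tau^{-2})$ on the interval, and hence $q_0=O(\tau^{-1})$.

Since $(1,0)$ is a constant solution, superposition shows that the solution from $(1+\epsilon n,0)$ moves by only $O(\epsilon/\tau)$ during a time $\tau$. As $\epsilon$ and $\tau$ are arbitrary, uniform attractivity fails. ∎

In particular, on the motions of Theorem 1 and with the same gains, the choice (6) converges from almost every initial error.

## VI. Velocity-Aided Attitude Observer With Gyro-Bias Estimation

Following [1], we add a projected integrator:

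$$\dot{\hat b}_\omega=k_b\,\mathrm{Proj}(\hat b_\omega,-\bar\sigma),\qquad\bar\sigma=\frac{\sigma}{1+\kappa\|\tilde v\|^2}. \tag{13}$$

We use the standard projection [15], which equals $u$ for $\|b\|\le c_b$ and otherwise is

$$\mathrm{Proj}(b,u)=u-\min\Big\{1,\frac{\|b\|}{c_b}-1\Big\}\max\{0,b^\top u\}\frac{b}{\|b\|^2}.$$

It is locally Lipschitz and keeps $\hat b_\omega$ in the closed ball $\mathbb B$ of radius $2c_b$. It also satisfies

$$\|\mathrm{Proj}(b,u)\|\le\|u\|,\qquad(b-b_\omega)^\top\mathrm{Proj}(b,u)\le(b-b_\omega)^\top u. \tag{14}$$

The normalization in (13) makes $\bar\sigma$ smooth on all of $\mathcal Q$, because

$$\bar\sigma=-2R^\top\big(\bar q\,(ya+2\mu\Pi q)\big)_v\big/\|x\|^2 .$$

**Theorem 3.** *Consider the observer (3), (6), (13) under Assumptions 1–3, in either of the following situations.*

*(a) The gains $k,\kappa>0$ and $\mu\ge0$ are arbitrary, and $c_\omega,c_b\le\varepsilon$, where $\varepsilon>0$ is a threshold depending only on these gains and on $c_a,T,\alpha$.*

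*(b) The bounds $c_\omega,c_b$ are arbitrary, condition (5) holds, and $(k,\kappa,\mu)=(Lk_0,L^2\kappa_0,L\mu_0)$ with $k_0,\kappa_0,\mu_0>0$ fixed and $L$ sufficiently large.*

*Then, for all sufficiently small $k_b>0$, the equilibrium $(E,\tilde v,\tilde b)=(I,0,0)$ is exponentially stable. The errors converge to it exponentially for almost every initial estimate in $SO(3)\times\mathbb R^3\times\mathbb B$.*

The assumptions of [1, Theorem 1] imply those of part (b), and the observer has the same nine states. The difference is that one set of gains now serves almost all initial conditions.

The bias feedback bends the hyperplane of Theorem 2. We control this with an invariant cone, as in invariant manifold theory [16]. The Lyapunov cross term below is adapted from [1].

*Proof.* Part (b) reduces to (a). In the time $Lt$, with $\tilde v$ replaced by $L\tilde v$, the error system has gains $(k_0,\kappa_0,\mu_0)$ and bounds $c_\omega/L$, $c_b/L$. Assumption 1 is unchanged. By (5), Assumption 2 holds with $T=1$ and $\alpha=c$ whenever $L\ge1/h_0$.

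We now prove (a). The constants $C$ do not depend on $\delta,\varepsilon,c_b,k_b$. We choose $\delta\in(0,1)$ small, then $\varepsilon$, and then $k_b$.

The matrix $S(t)=\int_t^\infty\Phi(s,t)^\top\Phi(s,t)\,ds$ is Lipschitz, bounded and uniformly positive definite. It satisfies $\dot S+A^\top S+SA=-I$. Use (12) to define

$$X=(\xi,\zeta)=\big(\ell_t(x),\,S(t)^{1/2}z\big)=:\Lambda(t)x .$$

Both $\Lambda$ and $\Lambda^{-1}$ are bounded, and (7) becomes

$$\dot X=\big(\mathrm{diag}(0,D(t))+N(t,\tilde b)\big)X. \tag{15}$$

Here $D$ is bounded and, after decreasing $\lambda$, satisfies $\zeta^\top D\zeta\le-\lambda\|\zeta\|^2$. The matrix $N$ is linear in $\tilde b$, with $\|N\|\le C\|\tilde b\|$ and $\|\tilde b\|\le3\varepsilon$.

*Step 1: every solution that reaches $|\xi|\ge\delta\|\zeta\|$ converges.* Let $\eta=\zeta/\xi$. For $\|\eta\|\le1/\delta$ and small $\varepsilon$, (15) gives

$$\tfrac12\tfrac d{dt}\|\eta\|^2\le-\lambda\|\eta\|^2+C\|\tilde b\|\|\eta\|(1+\|\eta\|^2)\le-\tfrac\lambda2\|\eta\|^2+C\|\tilde b\|\|\eta\|. \tag{16}$$

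The solution therefore enters a forward invariant region $\|\eta\|\le C\varepsilon$. In this region $|q_0|\ge|\xi|/2$, and $\vartheta=2R^\top q_v/q_0$ satisfies $\|\vartheta\|+\|\sigma\|\le C\|\eta\|$. The relation $\dot E=E[R(\tilde b+\sigma)]_\times$ yields

$$\dot\vartheta=-\omega\times\vartheta+\big(I+\tfrac12[\vartheta]_\times+\tfrac14\vartheta\vartheta^\top\big)(\tilde b+\sigma)=\tilde b+\bar\sigma+O(\varepsilon\|\eta\|).$$

Consider

$$\mathcal V=\frac{\|\tilde b\|^2}{2k_b}-\tilde b^\top\vartheta+\frac\varepsilon2\|\eta\|^2 .$$

By (14), the first term has derivative at most $\tilde b^\top\bar\sigma$. Together with (16), this gives

$$\dot{\mathcal V}\le-\|\tilde b\|^2+C\varepsilon\|\tilde b\|\|\eta\|-\big(\tfrac12\varepsilon\lambda-Ck_b\big)\|\eta\|^2 .$$

For small $\varepsilon$, and then small $k_b$, the function $\mathcal V$ is comparable to $\|\tilde b\|^2+\|\eta\|^2$ and the right-hand side is negative definite. This proves exponential convergence and local exponential stability.

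Call a state at time $t$ *trapped* if its solution satisfies $|\xi|<\delta\|\zeta\|$ from time $t$ onwards. These states form a Borel set. It remains to show that this set has measure zero at $t=0$.

*Step 2: trapped states lie on a Lipschitz graph.* Put $u=\xi/\|\zeta\|$, $n=\zeta/\|\zeta\|$ and $\nu=-n^\top Dn\ge\lambda$. Then

$$\dot u=\nu u+f_1,\qquad\dot n=Dn+\nu n+f_2,$$

where $f_1,f_2$ are polynomial in $(u,n)$ and linear in $\tilde b$, with bounded coefficients. For two trapped solutions, let

$$U=|u-u'|\le2\delta,\qquad\Theta=\|n-n'\|,\qquad B=\|\hat b_\omega-\hat b_\omega'\| .$$

We claim that $B=0$ and $\Theta<U$ cannot hold at the same time. Suppose they do. For as long as $\Theta\le U$ and $B\le\delta U$, we have almost everywhere

$$\begin{aligned}
\dot U&\ge\nu U-C(\delta+\varepsilon)U,\\
\dot\Theta&\le(\nu-\lambda)\Theta+C(\delta+\varepsilon)U,\\
\dot B&\le k_bC'U,
\end{aligned}$$

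where $C'$ may depend on $c_b$. These inequalities use $|\nu-\nu'|\le C\Theta$, $|u'|<\delta$ and $(n-n')^\top n'=-\Theta^2/2$. If $C(\delta+\varepsilon)\le\lambda/4$, they imply

$$\dot U\ge\frac{3\lambda}4U,\qquad\frac d{dt}\frac\Theta U\le\frac\lambda4-\frac{3\lambda}4\frac\Theta U,\qquad\frac d{dt}\frac BU\le k_bC'-\frac{3\lambda}4\frac BU .$$

For small $k_b$, the inequalities $\Theta<U$ and $B<\delta U$ therefore persist forever. Then $U$ grows exponentially, contradicting $U\le2\delta$.

*Step 3: this graph meets the quadric in a null set.* Let $F$ be the matrix of (7), and let $\mathcal J(q,y)=(y,q)$. Identity (8) says that $F^\top\mathcal J+\mathcal JF=-(k+2\mu)\mathcal J$. Consequently

$$X^*=(\xi^*,\zeta^*)=e^{(k+2\mu)t}\Lambda^{-\top}\mathcal Jx$$

solves the adjoint equation $\dot X^*=-(\mathrm{diag}(0,D)+N)^\top X^*$. It is also normal to the quadric at $X$, and in particular $\xi^*u+n^\top\zeta^*=0$.

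Fix $t$, and consider a trapped state with $\|\zeta^*\|>2|\xi^*|$. The component $\zeta^*_\perp$ perpendicular to $n$ has norm greater than $|\xi^*|$. Hence $\mathcal Q$ has the tangent vector

$$(du,dn)=\big(1,\,-\xi^*\zeta^*_\perp/\|\zeta^*_\perp\|^2\big),\qquad\|dn\|<|du| .$$

A neighbourhood in $\mathcal Q$ is therefore foliated by short smooth curves on which any two distinct points satisfy $\Theta<U$. By Step 2, for each $\hat b_\omega$, each curve contains at most one trapped state. By Fubini's theorem, the trapped states at time $t$ with $\|\zeta^*\|>2|\xi^*|$ form a null set.

The flow maps are locally bi-Lipschitz. Taking a union over rational $t$, we see that the trapped solutions which ever satisfy this strict inequality start in a null set.

For the remaining trapped solutions, $\eta^*=\zeta^*/\xi^*$ satisfies $\|\eta^*\|\le2$ at all times. This vector determines the point of $\mathcal Q$, and

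$$\dot\eta^*=-D^\top\eta^*+f_3,$$

with $f_3$ polynomial in $\eta^*$ and linear in $\tilde b$. Suppose two distinct such solutions have the same $\hat b_\omega(0)$, and let $U^*>0$ be the distance between their vectors $\eta^*$. While $B\le\delta U^*$, we have

$$\dot U^*\ge\big(\lambda-C(\delta+\varepsilon)\big)U^*,\qquad\dot B\le k_bC'U^* .$$

As in Step 2, the inequality $B<\delta U^*$ persists and $U^*$ grows exponentially, contradicting $U^*\le4$. So there is at most one such solution for each $\hat b_\omega(0)$, and these solutions also start in a null set.

Finally, the initial states whose solutions meet a point at infinity form a set of dimension at most seven in the nine-dimensional space $\mathcal Q\times\mathbb B$. The conclusion therefore holds in the original coordinates as well. ∎

## VII. An Explicit Example

Consider the bias-free observer with $\mu>0$ and a constant nonzero $r_a\perp r_m$, such as a vehicle hovering at the magnetic equator. By (10), $\frac d{dt}(a^\top y_v)=-k\,a^\top y_v$, so $\ell=q_0+a^\top y_v/k$. The initial errors from which the implementation (9) fails to converge are exactly those with

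$$kq_0+\kappa\,r_a^\top(q_0\tilde v+\tilde v\times q_v)=0 .$$

With the natural initialization $\hat v(0)=v(0)$, the observer thus converges from every attitude error below $180^\circ$, whatever the gains. If this initial error is a rotation about $r_m$, it remains one. Its angle $\theta$ then obeys, without approximation,

$$\ddot\psi+k\dot\psi+2\kappa\|r_a\|^2\psi=0,\qquad\psi=\tan(\theta/2),\qquad\dot\psi(0)=0 .$$

The damping ratio and natural frequency chosen for small errors therefore also describe the large-error transient.

## VIII. Conclusion

The need for motion-dependent gains in the classical GPS-aided attitude observers is real, and it can be removed without adding states. For an unbiased gyro, the correction (6) makes the closed loop projectively linear. Under bounded, exciting accelerations, it gives exponential convergence for all gains outside a hyperplane section of the compactified state space. With gyro-bias estimation, convergence remains almost global under gain conditions that do not involve the initial error. We have not determined whether those remaining conditions can be removed with nine states.
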